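# SUFFICIENT CONDITIONS OF OPTIMALITY FOR VARIATIONAL INEQUALITIES WITH AN ARBITRARY MAXIMAL MONOTONE GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ndoutoume proved that the first order optimality system of a control problem governed by a variational inequality is sufficient when the subgradient operator satisfies a symmetry condition and is weakly pseudo-convex. We replace these assumptions by one weaker inequality containing a linear operator. We then consider the Dirichlet problem for $-\Delta y+\beta(y)\ni u+f$ in a bounded $C^2$ domain of $\mathbb R^n$, with $f\in W^{1,4n}$, a maximal monotone graph $\beta$ and a quadratic tracking cost. The inequality holds automatically at stationary states that are *noncritical*: they belong to $W^{2,4n}$, take values in the interior of the domain of $\beta$, and have no critical point on a level where $\beta$ fails to be $C^2$. Nothing is required of $\beta$ at the other levels. At such states we obtain an explicit test of global optimality and, for $n\le3$, second order conditions without gap. If the target is noncritical and the control cost is small, there is exactly one optimal pair. The first order system is then necessary and sufficient among pairs whose state lies in a fixed $C^1$ neighbourhood of the target.

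*Mathematics Subject Classification:* 49K20, 49J40, 35J61

*Key words:* variational inequality, maximal monotone graph, pseudo-convexity, global optimality, second order condition

A solution of the first order optimality system for a variational inequality need not be optimal, even if the cost is convex. Ndoutoume [14] showed that it is globally optimal under a symmetry condition and a weak pseudo-convexity condition on the subgradient operator. Later results are tied to particular nonlinearities. For the obstacle problem, Kunisch and Wachsmuth [12], Ahmad Ali, Deckelnick and Hinze [2], and Christof and Wachsmuth [8] relaxed the sign conditions that go back to Mignot [13]. For semilinear equations, the global criteria of [1, 3] require a differentiable nonlinearity. The local conditions without gap of Nhu [15] and of Clason, Nhu and Rösch [9] concern continuous, piecewise smooth nonlinearities.

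Our aim is to treat graphs that may jump, even on a dense set of levels, or have a singular continuous part. The main step is to write the adjoint state, near those levels, as the derivative $X\cdot\nabla y$ of the state along a vector field. The identities of Pohozaev [17] and Rellich [18] then give an exact expansion of the cost in which $\beta$ is never differentiated at a singular level. Section 1 constructs the linearized equation and Section 2 proves the pseudo-convexity inequality. Section 3 contains the optimality theorems. Theorem 3.1 includes the sufficiency theorems of [14] and the global threshold of [2]. To our knowledge, Theorems 3.2–3.4 are new already for the friction graph $\beta=\operatorname{sign}$. They assume noncriticality, so they do not cover states with a plateau at a singular level, such as the contact set of an obstacle problem.

Throughout, $V\subset H\subset V'$ are real Hilbert spaces with dense inclusions. The scalar product and norm of $H$ are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the duality pairing. The norm of $L^k$ is written $\|\cdot\|_k$.

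**1. A symmetric derivative for maximal monotone graphs.** Let $\Omega\subset\mathbb R^n$ be a bounded domain with $C^2$ boundary, $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$. Let $\beta=\partial j$ be a maximal monotone graph in $\mathbb R\times\mathbb R$, normalized by $0\in\beta(0)$ and $j(0)=0$, and put $F(z)=\int_\Omega j(z)$. We use three classical facts.

(a) For $g\in H$ there is a unique $z\in H^2\cap V$ with $g+\Delta z\in\beta(z)$ a.e. It minimizes $\frac12\|\nabla z\|^2+F(z)-(g,z)$ over $V$ (Brezis [6]; see also Barbu [5]).

(b) For $1<k<\infty$, the Laplacian is an isomorphism from $W^{2,k}\cap W^{1,k}_0$ onto $L^k$, and from $W^{1,k}_0$ onto $W^{-1,k}$ (see [10, 11]).

(c) For $k>n$, $i\in\{0,1\}$ and $\theta=(i+n/k)/2$, the Gagliardo–Nirenberg inequalities hold:
$$\|\phi\|_\infty\le C\|\phi\|_k^{1-n/k}\|\phi\|_{W^{1,k}}^{n/k},\qquad \|\nabla^i\phi\|_\infty\le C\|\phi\|_k^{1-\theta}\|\phi\|_{W^{2,k}}^{\theta}.$$

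Set $m=4n$ and $W=W^{2,m}\cap V\subset C^1(\overline\Omega)$. Let $\Sigma\subset\mathbb R$ be a closed set outside which $\beta$ is a single-valued function of class $C^2$. It may contain intervals.

**Definition 1.1.** *A function $y\in W$ is noncritical if $y(\overline\Omega)\subset\operatorname{int}\operatorname{Dom}\beta$ and $\nabla y(x)\ne0$ at every $x\in\overline\Omega$ with $y(x)\in\Sigma$.*

Fix a noncritical function $y_*$. By compactness there are $\gamma>0$, open balls $O_1,\dots,O_N$, unit vectors $\xi_1,\dots,\xi_N$ and a smooth partition of unity $\chi_0,\dots,\chi_N$ on $\overline\Omega$ such that:

- $\operatorname{supp}\chi_i\subset O_i$ and $\xi_i\cdot\nabla y_*\ge2\gamma$ on $O_i\cap\Omega$, for $i\ge1$;
- $\operatorname{dist}(y_*,\Sigma)\ge3\gamma$ on $\operatorname{supp}\chi_0$;
- the closed $2\gamma$-neighbourhood $I$ of $y_*(\overline\Omega)$ lies in $\operatorname{int}\operatorname{Dom}\beta$.

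Put
$$\mathcal N=\{y\in W:\ \|y-y_*\|_\infty\le\gamma,\ \|\nabla y-\nabla y_*\|_\infty\le\gamma\}.\tag{1.1}$$
Every $y\in\mathcal N$ is noncritical, and $\omega_i:=\xi_i\cdot\nabla y\ge\gamma$ on $O_i\cap\Omega$. The constants $C$ below do not depend on $y\in\mathcal N$. They depend on $\beta$ only through a bound for $|\beta|$ on $I$ and bounds for $\beta',\beta''$ on $\{k\in I:\operatorname{dist}(k,\Sigma)\ge\gamma\}$.

The level sets of $y\in\mathcal N$ are null in each $O_i$, and $\beta$ is multivalued only at countably many points. Hence $\beta(y+\tau)$ is a well-defined bounded function for $|\tau|\le\gamma$. For $0<|\tau|\le\gamma$ set
$$\mu_\tau=\frac{\beta(y+\tau)-\beta(y)}{\tau}\ge0 .$$

**Lemma 1.1.** *Let $y\in\mathcal N$ and $\phi\in W^{1,1}_0$. Then $\int\mu_\tau\le C$ and $\int\mu_\tau|\phi|\le C\|\nabla\phi\|_1$. As $\tau\to0$, $\int\mu_\tau\phi$ converges to*
$$\mu_y(\phi):=\int\chi_0\beta'(y)\phi-\sum_{i\ge1}\int\beta(y)\,\xi_i\cdot\nabla\Big(\frac{\chi_i\phi}{\omega_i}\Big).\tag{1.2}$$
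*Moreover, for every Lipschitz vector field $X$ and every $\phi\in V$,*
$$\mu_y(\phi\,X\cdot\nabla y)=-\int\beta(y)\operatorname{div}(\phi X).\tag{1.3}$$

P r o o f. The function $b_\tau=(j(y+\tau)-j(y))/\tau$ is Lipschitz and bounded by $C$. It satisfies $\nabla b_\tau=\mu_\tau\nabla y$ and tends to $\beta(y)$ a.e. On $\operatorname{supp}\chi_0$ we have $\mu_\tau\le C$ and $\mu_\tau\to\beta'(y)$ uniformly. For $i\ge1$,
$$\gamma\int\mu_\tau\chi_i|\phi|\le\int\chi_i|\phi|\,\xi_i\cdot\nabla b_\tau=-\int b_\tau\,\xi_i\cdot\nabla(\chi_i|\phi|)\le C\|\nabla\phi\|_1 .$$
The same computation with $\phi=1$ produces a bounded boundary term and gives $\int\mu_\tau\le C$.

Since $\omega_i\in W^{1,m}$ with $m>n$, we have $\chi_i\phi/\omega_i\in W^{1,1}_0$. Therefore
$$\int\mu_\tau\chi_i\phi=-\int b_\tau\,\xi_i\cdot\nabla(\chi_i\phi/\omega_i),\qquad \int\mu_\tau\phi\,X\cdot\nabla y=-\int b_\tau\operatorname{div}(\phi X).$$
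Dominated convergence gives (1.2) and (1.3). □

We write $\mu=\mu_y$ when $y$ is clear. This is a positive functional, so it defines a Radon measure on $\Omega$, and it does not depend on the covering. We have
$$|\mu(\phi)|\le\mu(|\phi|)\le C\|\nabla\phi\|_1,\qquad \mu(\phi^2)\le C\|\phi\|\,\|\nabla\phi\|\quad(\phi\in V),\tag{1.4}$$
and the same bounds hold for $\mu_\tau$. For $p\in V$ define $\mu p\in V'$ by $\langle\mu p,\phi\rangle=\mu(p\phi)$. The symmetric operator $p\mapsto\mu p$ takes the place of the proto-derivative in [14]. A jump of $\beta$ contributes a measure on a level surface, as in the sensitivity analysis of Christof and Meyer [7].

**Lemma 1.2.** *For $y\in\mathcal N$ and $h\in H$, the equation $-\Delta p+\mu p=h$ has a unique solution $p\in V$, and $|p|\le(-\Delta)^{-1}|h|$. If $h\in L^m$, then $\|p\|_{W^{1,m}}\le C\|h\|_m$.*

P r o o f. Existence and uniqueness follow from the Lax–Milgram lemma. Let $\pi=(-\Delta)^{-1}|h|$. Testing with $(\pm p-\pi)^+$ and using the positivity of $\mu$ gives $|p|\le\pi$. If $h\in L^m$, it follows that $\|p\|_\infty\le C\|h\|_m$. By (1.4), $|\mu(p\phi)|\le C\|h\|_m\|\nabla\phi\|_1$. Thus $\|\Delta p\|_{W^{-1,m}}\le C\|h\|_m$, and (b) applies. □

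Given $y$ and $r\in\beta(y)$, we use the pointwise excess
$$E(z)=j(z)-j(y)-r(z-y).$$
By convexity, $0\le E(z)\le(s-r)(z-y)$ whenever $s\in\beta(z)$.

**Lemma 1.3.** *Let $n\le3$, $y\in\mathcal N$ and $g=-\Delta y+\beta(y)$. Let $t_k\downarrow0$ and $e_k\rightharpoonup e$ in $H$. Let $z_k$ be the solution in* (a) *for $g+t_ke_k$, and put $\delta_k=(z_k-y)/t_k$. Then $(\delta_k)$ is bounded in $L^\infty$ and converges strongly in $V$ to the solution $\delta$ of*
$$-\Delta\delta+\mu\delta=e.\tag{1.5}$$
*For every $\psi\in W^{1,2n}$ we also have $t_k^{-2}\int\psi E(z_k)\to\frac12\mu(\psi\delta^2)$.*

P r o o f. Put $E_t(\phi)=t^{-2}E(y+t\phi)$. We first show that
$$\phi_k\rightharpoonup\phi\ \text{ in }V,\quad|\phi_k|\le K\quad\Longrightarrow\quad\int\psi E_{t_k}(\phi_k)\to\tfrac12\mu(\psi\phi^2).\tag{1.6}$$
Let $tK\le\gamma$ and $|\phi|,|\tilde\phi|\le K$. The monotonicity of $\beta$ gives
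$$|E_t(\phi)-E_t(\tilde\phi)|\le K(\mu_{tK}+\mu_{-tK})|\phi-\tilde\phi|.$$
By the Cauchy–Schwarz inequality, Lemma 1.1 and (1.4), the integral of the right-hand side is at most
$$CK\|\phi-\tilde\phi\|^{1/2}\|\nabla(\phi-\tilde\phi)\|^{1/2},$$
uniformly in $t$. Since $\psi$ is bounded, we may therefore assume $\phi_k=\phi$. By density and (1.4), we may also assume $\phi\in C_c^\infty(\Omega)$. Now
$$\int\psi E_t(\phi)=\int_{-K}^K|\theta|\int_{\{\phi/\theta>1\}}\psi\,\mu_{t\theta}\,dx\,d\theta .$$
For all but countably many $\theta$, the set $\{\phi=\theta\}$ is $\mu$-null, and the inner integral tends to $\int_{\{\phi/\theta>1\}}\psi\,d\mu$. It is also uniformly bounded. Dominated convergence and Fubini's theorem prove (1.6).

By monotonicity of $\beta$, the sequence $(\delta_k)$ is bounded in $V$, and the comparison argument of Lemma 1.2 gives $|\delta_k|\le(-\Delta)^{-1}|e_k|$. Since $n\le3$, this is a uniform bound in $L^\infty$. Let $\delta$ be the weak limit of a subsequence. By (a), $\delta_k$ minimizes $\frac12\|\nabla\phi\|^2+\int E_{t_k}(\phi)-(e_k,\phi)$. Hence (1.6) gives, for every bounded $\phi\in V$,
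$$\limsup\tfrac12\|\nabla\delta_k\|^2+\tfrac12\mu(\delta^2)-(e,\delta)\le\tfrac12\|\nabla\phi\|^2+\tfrac12\mu(\phi^2)-(e,\phi).$$
The choice $\phi=\delta$ yields strong convergence. The other choices show that $\delta$ solves (1.5), so the whole sequence converges. The last assertion is (1.6). □

**2. Pseudo-convexity with a multiplier.** In the next definition and in Example 2.1, the spaces are arbitrary and $F$ is any proper lower semicontinuous convex function on $H$.

**Definition 2.1.** *Let $y\in V$, $r\in\partial F(y)$ and $(p,\sigma)\in V\times V'$. Let $M:V\to H$ be linear and let $\ell\ge0$. We call $\partial F$ pseudo-convex at $(y,r)$, relative to $(p,\sigma)$ and with multiplier $(M,\ell)$, if*
$$\langle\sigma,z-y\rangle\le\big(s-r,\ p+M(z-y)\big)+\ell\|z-y\|^2\tag{2.1}$$
*for all $z\in V$ and $s\in\partial F(z)$.*

**Example 2.1.** Assume the hypotheses of [14], and let $\sigma$ belong to the proto-derivative $(\partial F)'_{y,r}(p)$. Weak pseudo-convexity means that each $s\in\partial F(z)$ has the form $s=r+w+c$, with $w\in(\partial F)'_{y,r}(z-y)$ and $(c,p)\ge0$. The symmetry condition gives $(w,p)=(\sigma,z-y)$. Thus (2.1) holds with multiplier $(0,0)$.

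**Example 2.2.** For the obstacle problem, the graph consists of the pairs with $z\ge0$, $s\le0$ and $(s,z)=0$. In our sign convention, the conditions of [2] read
$$p\le\kappa y,\qquad \sigma\le-\kappa r,\qquad (r,p)=\langle\sigma,y\rangle=0 .$$
They give (2.1) with multiplier $(\kappa\,\mathrm{Id},0)$, because the difference of the two sides is $(s,p-\kappa y)-\langle\sigma+\kappa r,z\rangle\ge0$.

Scalar multipliers cannot handle a jump that the state crosses.

**Example 2.3.** Let $\Omega=(-1,1)$ and let $\beta$ be the Heaviside graph. Let $y$ be noncritical with $y(x)=x$ near $0$, so that $\mu$ is the Dirac mass there. Let $p(0)\neq0$ and $\sigma=\mu p$. For $0<\theta<2$ and small $\tau>0$, take $z=y$ outside $(-2\tau,2\tau)$ and $z$ increasing inside, with $z(-\tau)=0$ and $z(0)=\theta\tau$. Then
$$(s-r,p)-\langle\sigma,z-y\rangle=p(0)(1-\theta)\tau+o(\tau),$$
while $(s-r,z-y)$ and $\|z-y\|^2$ are $O(\tau^2)$. For a suitable $\theta$, (2.1) fails for every multiplier $(\kappa\,\mathrm{Id},\ell)$.

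We return to the setting of Section 1 and show that a first order differential operator $M$ succeeds. The starting point is Pohozaev's identity, written as a difference.

**Proposition 2.1.** *Let $y,z\in V$, $r\in\partial F(y)$ and $s\in\partial F(z)$. Put $d=z-y$ and $\rho=s-r$. For every Lipschitz vector field $X$,*
$$\int\rho\,X\cdot\nabla y+\int r\operatorname{div}(dX)=-\int\rho\,X\cdot\nabla d-\int E(z)\operatorname{div}X.\tag{2.2}$$

P r o o f. Let $j_\lambda$ be the Moreau–Yosida approximation of $j$ and $\beta_\lambda=j_\lambda'$. Then
$$\int\beta_\lambda(z)X\cdot\nabla z=-\int j_\lambda(z)\operatorname{div}X .$$
We have $|\beta_\lambda(z)|\le|s|$ and $0\le j_\lambda(z)\uparrow j(z)\le sz$. Also $\beta_\lambda(z)\nabla z\to s\nabla z$ a.e., since $\nabla z=0$ a.e. on the countably many levels where $\beta$ is multivalued. Hence $\int sX\cdot\nabla z=-\int j(z)\operatorname{div}X$. Subtract the same identity for $(y,r)$ and insert $j(z)-j(y)=E(z)+rd$. □

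Let $y\in\mathcal N$ and $r=\beta(y)$. There is a constant $L$, independent of $y$, such that
$$|\rho-\beta'(y)d|\le L(d^2+\rho d)\quad\text{on }\operatorname{supp}\chi_0\tag{2.3}$$
for all $z$ and $s\in\beta(z)$. Where $|d|\le\gamma$, this is Taylor's formula. Where $|d|>\gamma$, it follows from $|\rho|\le\rho d/\gamma$ and $|d|\le d^2/\gamma$.

In the next theorem, $\|\nabla X\|_\infty$ refers to the operator norm of the Jacobian matrix.

**Theorem 2.1.** *Let $y\in\mathcal N$ with $\|y\|_{W^{2,m}}\le R$, and assume $g:=-\Delta y+\beta(y)\in W^{1,m}$. Let $p\in V$ solve $-\Delta p+\mu p=h$ with $h\in L^m$. Define*
$$X=\sum_{i\ge1}\frac{\chi_i\,p}{\omega_i}\,\xi_i,\qquad \ell=L\|\chi_0p\|_\infty,\qquad\kappa=(n+1)\|\nabla X\|_\infty+\ell.\tag{2.4}$$
*Then $X\in W^{2,2n}\subset C^1(\overline\Omega)$, $X=0$ on $\partial\Omega$, and*
$$\|X\|_{W^{2,2n}}\le C_R\big(\|h\|_m+\|p\|_m\|\nabla g\|_m\big).\tag{2.5}$$
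*For all $z\in V$ and $s\in\partial F(z)$, with $d=z-y$ and $\rho=s-\beta(y)$,*
$$(\rho,p)-\mu(pd)=-\int\rho\,X\cdot\nabla d-\int E(z)\operatorname{div}X+\int\chi_0p\,(\rho-\beta'(y)d).\tag{2.6}$$
*Consequently $\partial F$ is pseudo-convex at $(y,\beta(y))$, relative to $(p,\mu p)$, with multiplier $(X\cdot\nabla+\kappa\,\mathrm{Id},\ \ell)$.*

P r o o f. Fix $i\ge1$ and omit this index. The functions $p$ and $\omega$ solve equations with the same singular coefficient $\mu$, which cancels in their quotient. For smooth nonlinearities this device is familiar; see Ambrosio and Cabré [4].

For $\phi\in V$ we have $\int\nabla\omega\cdot\nabla\phi=\int\Delta y\;\xi\cdot\nabla\phi$. By (1.3) this gives
$$\int\nabla\omega\cdot\nabla\phi+\mu(\omega\phi)=\int(\xi\cdot\nabla g)\,\phi.\tag{2.7}$$
On $O\cap\Omega$ put $w=p/\omega$. By Lemma 1.2, $\|w\|_{W^{1,m}}\le C_R\|h\|_m$. For $\phi\in C_c^\infty(O\cap\Omega)$, test the equation for $p$ with $\omega\phi$, test (2.7) with $p\phi$, and subtract. The result is $-\operatorname{div}(\omega^2\nabla w)=h\omega-p\,\xi\cdot\nabla g$, that is,
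$$-\Delta w=\frac{2\nabla\omega\cdot\nabla w}{\omega}+\frac h\omega-\frac{p\;\xi\cdot\nabla g}{\omega^2}.$$
By Hölder's inequality, $\|\Delta(\chi w)\|_{m/2}$ is bounded by the right-hand side of (2.5). Since $\chi w\in W^{1,m}_0(\Omega)$ and $m/2=2n$, fact (b) proves the assertions about $X$.

By construction $p=X\cdot\nabla y+\chi_0p$. Lemma 1.1 then gives
$$\mu(pd)=-\int\beta(y)\operatorname{div}(dX)+\int\chi_0\beta'(y)\,pd,$$
and (2.6) follows from (2.2). Finally, use $0\le E(z)\le\rho d$, $|\operatorname{div}X|\le n\|\nabla X\|_\infty$ and (2.3). They bound the right-hand side of (2.6) from below by $-(\rho,X\cdot\nabla d+\kappa d)-\ell\|d\|^2$, which is (2.1). □

**3. Sufficient conditions for the control problem.**

**3.1. The problems.** Let $U$ be a Hilbert space, let $A:V\to V'$ and $B:U\to H$ be bounded linear operators, and let $f\in H$. The problem studied in [14] is

(P): minimize $J(y,u)$ over the pairs satisfying $Ay+\partial F(y)\ni Bu+f$.

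Such pairs are called admissible. Theorem 3.3 of [14] assumes that $J$ is convex and that the hypotheses recalled in Example 2.1 hold. It states that an admissible pair is optimal if
$$(-A^*p-\sigma,\ B^*p)\in\partial J(y,u)\tag{3.1}$$
for some $\sigma\in(\partial F)'_{y,r}(p)$, where $r=Bu+f-Ay$.

Our concrete problem is posed in the setting of Section 1, with $\alpha>0$, $f\in W^{1,m}$ and $\hat y\in L^m$:

(D): minimize $J(y,u)=\frac12\|y-\hat y\|^2+\frac\alpha2\|u\|^2$ over $(y,u)\in V\times L^2(\Omega)$ with $-\Delta y+\beta(y)\ni u+f$.

At a noncritical state, (3.1) with $\sigma=\mu_yp$ becomes
$$p\in V,\qquad-\Delta p+\mu_yp=\hat y-y,\qquad\alpha u=p.\tag{3.2}$$
If (3.2) holds, Lemma 1.2 gives $u+f\in W^{1,m}$. Hence Theorem 2.1 applies with $h=\hat y-y$, for any neighbourhood (1.1) containing $y$. The symbols $X,\kappa,\ell$ will refer to (2.4). We also set
$$T=\tfrac12(\nabla X+\nabla X^{\top})-\tfrac12(\operatorname{div}X)\,\mathrm{Id}.$$
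Since $X$ vanishes on $\partial\Omega$, an integration by parts gives Rellich's identity
$$\int\Delta d\;X\cdot\nabla d=-\int T\nabla d\cdot\nabla d\qquad(d\in H^2\cap V).\tag{3.3}$$

**3.2. Main theorems.** We begin with the abstract problem.

**Theorem 3.1.** *Let $(y,u)$ be admissible for* (P) *and put $r=Bu+f-Ay$. Let $a,\alpha\ge0$ and $\theta\in[0,1]$, and write $\omega(d,e)=\frac a2\|d\|^2+\frac\alpha2\|e\|_U^2$. Assume that*

(i) *$J-\omega$ is convex and* (3.1) *holds;*

(ii) *$\partial F$ is pseudo-convex at $(y,r)$, relative to $(p,\sigma)$, with multiplier $(M,\ell)$;*

(iii) *for all $(d,e)\in V\times U$ with $Ad\in H$ and $(Be-Ad,d)\ge0$,*
$$(Be-Ad,Md)+\ell\|d\|^2\le\theta\,\omega(d,e).$$

*Then every admissible pair satisfies $J(z,v)\ge J(y,u)+(1-\theta)\,\omega(z-y,v-u)$. In particular, $(y,u)$ is globally optimal.*

P r o o f. Put $d=z-y$, $e=v-u$ and $s=Bv+f-Az$. Then $s-r=Be-Ad$, and $(s-r,d)\ge0$ by monotonicity. By (i) and (ii),
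$$J(z,v)-J(y,u)\ge\omega(d,e)+(s-r,p)-\langle\sigma,d\rangle\ge\omega(d,e)-(s-r,Md)-\ell\|d\|^2 .$$
Now apply (iii). □

**Remark 3.1.** With $M=0$ and $a=\alpha=\ell=0$, condition (iii) is automatic. By Example 2.1 we recover Theorems 3.2 and 3.3 of [14].

In Example 2.2, take the tracking cost and let $\lambda_1$ be the first Dirichlet eigenvalue. Condition (iii) holds with $a=\theta=1$ whenever $\kappa^2\le\alpha(1+2\kappa\lambda_1)$. This is the threshold $\kappa\le\alpha\lambda_1+(\alpha^2\lambda_1^2+\alpha)^{1/2}$ of [2]. We do not claim to recover the further obstacle-specific criteria of [8].

For (D), Theorem 2.1 supplies hypothesis (ii), and only a bound on the adjoint state remains to be checked.

**Theorem 3.2.** *Let $(y,u)$ be admissible for* (D), *let $y$ be noncritical, and let* (3.2) *hold. Assume that*
$$\|X\|_\infty\le\tfrac14\alpha^{3/4},\qquad\kappa\le\tfrac14\alpha^{1/2},\qquad\ell\le\tfrac18.\tag{3.4}$$
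*Then $(y,u)$ is the unique optimal pair, and every admissible pair satisfies*
$$J(z,v)\ge J(y,u)+\tfrac3{16}\big(\|z-y\|^2+\alpha\|v-u\|^2\big).\tag{3.5}$$

P r o o f. We verify (iii) for $M=X\cdot\nabla+\kappa\,\mathrm{Id}$. Let $d\in H^2\cap V$, $\rho=e+\Delta d$ and $(\rho,d)\ge0$. Then
$$\|\nabla d\|^2\le\|\nabla d\|^2+(\rho,d)=(e,d)\le\|e\|\|d\|.$$
Since $\|T\|_\infty\le\kappa$, identity (3.3) gives
$$(\rho,Md)=\int e\,X\cdot\nabla d-\int T\nabla d\cdot\nabla d+\kappa(\rho,d)\le\|X\|_\infty\|e\|^{3/2}\|d\|^{1/2}+\kappa\|e\|\|d\|.$$
By (3.4) and Young's inequality, the last two terms are at most $\frac3{16}\alpha\|e\|^2+\frac1{16}\|d\|^2$ and $\frac18(\alpha\|e\|^2+\|d\|^2)$, respectively. Adding $\ell\|d\|^2$, we obtain (iii) with $a=1$ and $\theta=5/8$. □

Because (2.6) is an identity, it also decides local optimality with quadratic growth, without any smallness assumption. For $e\in H$, let $\delta$ solve (1.5) and define
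$$Q(e)=\|\delta\|^2+\alpha\|e\|^2-2\int e\,X\cdot\nabla\delta+2\int T\nabla\delta\cdot\nabla\delta-\mu(\delta^2\operatorname{div}X)+\int\chi_0\,p\,\beta''(y)\,\delta^2.\tag{3.6}$$

**Theorem 3.3.** *Let $n\le3$, and let $(y,u)$ be admissible for* (D) *with $y$ noncritical.*

(i) *If $u$ is locally optimal in $L^2$, then* (3.2) *holds and $Q\ge0$.*

(ii) *The following statements are equivalent:*

- *there is $c>0$ such that $J(z,v)\ge J(y,u)+c\|v-u\|^2$ for all admissible pairs with $\|v-u\|$ small enough;*
- (3.2) *holds and $Q(e)>0$ for every $e\ne0$.*

P r o o f. If $u$ is locally optimal, Lemma 1.3 gives $(y-\hat y,\delta)+\alpha(u,e)=0$ for all $e\in H$. By the symmetry of $-\Delta+\mu$, this is (3.2).

Assume now (3.2). Let $(z,v)$ be admissible, and put $d=z-y$, $e=v-u$ and $\rho=e+\Delta d$. Then
$$J(z,v)-J(y,u)=\tfrac12\|d\|^2+\tfrac\alpha2\|e\|^2+(\rho,p)-\mu(pd).$$
By (2.6) and (3.3), this equals
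$$\tfrac12\|d\|^2+\tfrac\alpha2\|e\|^2-\int e\,X\cdot\nabla d+\int T\nabla d\cdot\nabla d-\int E(z)\operatorname{div}X+\int\chi_0p\,(\rho-\beta'(y)d).$$
Take $v_k=u+t_ke_k$ with $t_k\downarrow0$ and $e_k\rightharpoonup e$, and let $z_k$ be the corresponding states. Apply Lemma 1.3 with $\psi=\operatorname{div}X$, and use Taylor's formula in the last integral. We obtain
$$\frac{2\big(J(z_k,v_k)-J(y,u)\big)}{t_k^2}-\alpha\|e_k\|^2\longrightarrow Q(e)-\alpha\|e\|^2.\tag{3.7}$$
With $e_k=e$, this proves (i). It also shows that quadratic growth implies $Q(e)\ge2c\|e\|^2$.

Conversely, suppose that $Q$ is positive on nonzero directions and that quadratic growth fails. Then there are $t_k\downarrow0$ and $e_k$ with $\|e_k\|=1$ such that $J(z_k,v_k)-J(y,u)\le t_k^2/k$. We may assume $e_k\rightharpoonup e$. By (3.7), $Q(e)\le\alpha(\|e\|^2-1)\le0$. Hence $e=0$, and the same inequality gives $0\le-\alpha$, a contradiction. □

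**3.3. Application to small control costs.** We now give a condition on the data alone under which the first order system characterizes the global optimum.

**Theorem 3.4.** *Let $n\ge1$ and $f\in W^{1,m}$. Let the target $\hat y\in W$ be noncritical, and let $\mathcal N$ be the neighbourhood* (1.1) *of $y_*=\hat y$. There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$:*

(i) *problem* (D) *has exactly one optimal pair, and this pair satisfies* (3.5);

(ii) *an admissible pair $(y,u)$ is optimal if and only if $y\in\mathcal N$ and* (3.2) *holds.*

*For a fixed covering, $\alpha_0$ depends on $\beta$ only through the bounds listed after* (1.1).

P r o o f. Put $\varepsilon=\alpha^{1/4}\le1$. Constants may now also depend on $f$ and $\hat y$, but not on $\varepsilon$.

*Step 1: a linear system.* For $\tilde y\in\mathcal N$ and $G\in L^m$, consider the system for $(\eta,u)\in V\times V$
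$$-\Delta\eta=u+G,\qquad-\Delta u+\mu_{\tilde y}u=-\varepsilon^{-4}\eta.\tag{3.8}$$
We claim that for small $\varepsilon$, uniformly in $\tilde y$, it has a unique solution, and that
$$\|u\|_m+\varepsilon^{-2}\|\eta\|_m\le4m\|G\|_m.\tag{3.9}$$

Any solution is bounded. Indeed, $|u|\le\varepsilon^{-4}(-\Delta)^{-1}|\eta|$ by Lemma 1.2, and $|\eta|\le(-\Delta)^{-1}(|u|+|G|)$. Finitely many applications of (b) and Sobolev's inequality then give boundedness.

The complex function $\Phi=\eta+i\varepsilon^2u$ satisfies
$$-\Delta\Phi+i\varepsilon^{-2}\Phi=G-i\varepsilon^2\mu_{\tilde y}u .$$
We test with $|\Phi|^{m-2}\overline\Phi$, as in the classical resolvent estimate [16, Section 7.3]. This gives
$$b_0+i\varepsilon^{-2}\|\Phi\|_m^m=b,\qquad b_0=\int\nabla\Phi\cdot\nabla(|\Phi|^{m-2}\overline\Phi),$$
where
$$|b|\le\|G\|_m\|\Phi\|_m^{m-1}+\mu_{\tilde y}(|\Phi|^m).$$
Put $Y=\int|\Phi|^{m-2}|\nabla\Phi|^2$. Direct differentiation gives $\operatorname{Re}b_0\ge Y$ and $|b_0|\le(m-1)Y$. Hence
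$$Y\le|b|,\qquad\varepsilon^{-2}\|\Phi\|_m^m\le m|b|.$$
By (1.4) and the Cauchy–Schwarz inequality,
$$\mu_{\tilde y}(|\Phi|^m)\le Cm\,Y^{1/2}\|\Phi\|_m^{m/2}\le Cm^{3/2}\varepsilon|b|.$$
For small $\varepsilon$ this term is at most $|b|/2$. Therefore $\|\Phi\|_m\le2m\varepsilon^2\|G\|_m$, which proves (3.9) and uniqueness. Eliminating $\eta$ turns (3.8) into an equation for $u$ of the form identity plus compact in $H$. Existence follows from the Fredholm alternative.

*Step 2: existence of a solution of* (3.2) *with $y\in\mathcal N$.* In (3.8) take $G=f+\Delta\hat y-\beta(\tilde y)$, which is bounded in $L^m$ uniformly over $\mathcal N$. By (3.9) and (b), there is $R$, independent of $\varepsilon$ and $\tilde y$, with
$$\|u\|_m\le C,\qquad\|\eta\|_m\le C\varepsilon^2,\qquad\|\eta\|_{W^{2,m}}\le R.\tag{3.10}$$
By (c), $\|\eta\|_{C^1}\to0$ as $\varepsilon\to0$, uniformly in $\tilde y$. So for small $\varepsilon$ the map $\tilde y\mapsto\hat y+\eta$ sends
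$$\mathcal K=\{\tilde y\in\mathcal N:\ \|\tilde y-\hat y\|_{W^{2,m}}\le R\}$$
into itself. The set $\mathcal K$ is convex and compact in $C^1(\overline\Omega)$.

To check continuity, fix $\varepsilon$ and let $\tilde y_k\to\tilde y$ in $\mathcal K$. Then $\beta(\tilde y_k)\to\beta(\tilde y)$ boundedly and a.e., and $\tilde y_k\rightharpoonup\tilde y$ in $W^{2,m}$. Formula (1.2) gives $\mu_{\tilde y_k}(\phi)\to\mu_{\tilde y}(\phi)$ for $\phi\in C_c^\infty(\Omega)$. By (1.4), this extends to all $\phi\in W_0^{1,1}$.

The corresponding solutions $(\eta_k,u_k)$ are bounded in $W\times V$. Along a subsequence they converge weakly to some $(\eta,u)$. For $\phi\in V$, (1.4) gives
$$|\mu_{\tilde y_k}((u_k-u)\phi)|^2\le\mu_{\tilde y_k}((u_k-u)^2)\,\mu_{\tilde y_k}(\phi^2)\to0 .$$
Thus $(\eta,u)$ solves (3.8) for $\tilde y$. By uniqueness, the whole sequence $(\eta_k)$ converges to $\eta$ in $C^1(\overline\Omega)$.

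Schauder's theorem now provides a fixed point $y$. The pair $(y,u)$ is admissible and satisfies (3.2) with $p=\alpha u$.

*Step 3: every such solution is optimal.* Let $(y,u)$ be any admissible pair with $y\in\mathcal N$ that satisfies (3.2). Then $\eta=y-\hat y$ and $u$ solve (3.8) with $\tilde y=y$ and the function $G$ of Step 2. Hence (3.10) holds. Together with Lemma 1.2 and $p=\varepsilon^4u$, it gives
$$\|p\|_m\le C\varepsilon^4,\qquad\|p\|_{W^{1,m}}\le C\varepsilon^2,\qquad\|\nabla(u+f)\|_m\le C\varepsilon^{-2}.$$
From (2.4) and (2.5) we deduce
$$\|X\|_{2n}\le C\varepsilon^4,\qquad\|X\|_{W^{2,2n}}\le C\varepsilon^2.$$
Apply (c) with $k=2n$ to $X$ and with $k=4n$ to $p$. The result is
$$\|X\|_\infty\le C\varepsilon^{7/2},\qquad\|\nabla X\|_\infty\le C\varepsilon^{5/2},\qquad\|p\|_\infty\le C\varepsilon^{7/2}.$$
Since $\alpha^{3/4}=\varepsilon^3$ and $\alpha^{1/2}=\varepsilon^2$, condition (3.4) holds for small $\varepsilon$. By Theorem 3.2, $(y,u)$ is the unique optimal pair and satisfies (3.5). Combined with Step 2, this proves (i) and (ii). □

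**Example 3.1.** Let $\Omega$ be the unit ball and $\hat y=1-|x|^2$. The only critical value of $\hat y$ is $1$. Theorem 3.4 therefore applies to every maximal monotone graph with $0\in\beta(0)$ and $[0,1]\subset\operatorname{int}\operatorname{Dom}\beta$ that is of class $C^2$ near $1$. On $[0,\frac12]$, for instance, $\beta$ may be a Cantor staircase or may jump at every rational number.

**Remark 3.2.** Some restriction on the state, such as $y\in\mathcal N$, is needed in Theorem 3.4 (ii). In Example 3.1 take $\beta=\operatorname{sign}$ and $f=0$. The pair $(0,0)$ is admissible, and the proto-derivative of $\partial F$ at $(0,0)$ has graph $\{0\}\times H$. Thus (3.1) holds with $p=0$ and $\sigma=\hat y$ for every $\alpha$. Nevertheless, this pair is not optimal for $\alpha\le\alpha_0$, because $0\notin\mathcal N$.

## REFERENCES

[1] A. Ahmad Ali, K. Deckelnick and M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.*, **65** (2016), 261–288.

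[2] A. Ahmad Ali, K. Deckelnick and M. Hinze. Global minima for optimal control of the obstacle problem. arXiv:1810.08556.

[3] A. Ahmad Ali, K. Deckelnick and M. Hinze. Sufficient conditions for unique global solutions in optimal control of semilinear equations with $C^1$-nonlinearity. arXiv:1902.09639.

[4] L. Ambrosio and X. Cabré. Entire solutions of semilinear elliptic equations in $\mathbb R^3$ and a conjecture of De Giorgi. *J. Amer. Math. Soc.*, **13** (2000), 725–739.

[5] V. Barbu. Optimal Control of Variational Inequalities. Pitman, 1984.

[6] H. Brezis. Monotonicity methods in Hilbert spaces and some applications to nonlinear partial differential equations. In: Contributions to Nonlinear Functional Analysis, Academic Press, 1971, 101–156.

[7] C. Christof and C. Meyer. Sensitivity analysis for a class of $H^1_0$-elliptic variational inequalities of the second kind. *Set-Valued Var. Anal.*, **27** (2019), 469–502.

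[8] C. Christof and G. Wachsmuth. On second-order optimality conditions for optimal control problems governed by the obstacle problem. arXiv:1906.09065.

[9] C. Clason, V. H. Nhu and A. Rösch. No-gap second-order optimality conditions for optimal control of a non-smooth quasilinear elliptic equation. arXiv:2003.11478.

[10] D. Gilbarg and N. S. Trudinger. Elliptic Partial Differential Equations of Second Order. Springer, 2001.

[11] D. Jerison and C. E. Kenig. The inhomogeneous Dirichlet problem in Lipschitz domains. *J. Funct. Anal.*, **130** (1995), 161–219.

[12] K. Kunisch and D. Wachsmuth. Sufficient optimality conditions and semi-smooth Newton methods for optimal control of stationary variational inequalities. *ESAIM Control Optim. Calc. Var.*, **18** (2012), 520–547.

[13] F. Mignot. Contrôle dans les inéquations variationelles elliptiques. *J. Funct. Anal.*, **22** (1976), 130–185.

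[14] J. L. Ndoutoume. Sufficient conditions of optimality for control problems governed by variational inequalities. *Serdica Math. J.*, **21** (1995), 185–200.

[15] V. H. Nhu. On the no-gap second-order optimality conditions for a non-smooth semilinear elliptic optimal control. arXiv:2009.12124.

[16] A. Pazy. Semigroups of Linear Operators and Applications to Partial Differential Equations. Springer, 1983.

[17] S. I. Pohozaev. Eigenfunctions of the equation $\Delta u+\lambda f(u)=0$. *Soviet Math. Dokl.*, **6** (1965), 1408–1411.

[18] F. Rellich. Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral. *Math. Z.*, **46** (1940), 635–636.
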